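# Sequential Prediction Against General Comparison Classes: Smooth Mixable Losses Are Equally Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—For $N$ experts and a smooth mixable loss function $L$, Haussler, Kivinen, and Warmuth showed that the minimax regret is asymptotically $c_L\ln N$. Thus the loss function contributes only a constant factor. We prove that this remains true for every comparison class, finite or infinite, and for every sequence length, when Nature chooses the side information adversarially. If the experts' predictions stay in a compact subinterval of $(0,1)$, the minimax regret under $L$ is within a constant factor of the minimax regret under the logarithmic loss, for which an exact formula is known. The factor depends only on $L$ and the interval. After a linear change of the sequence length we obtain the best possible constants. We also give one algorithm that is nearly optimal for all smooth strictly curved proper losses at once. For predictions that may reach $0$ and $1$, we classify the bounded losses of power type by two exponents. Finally, we extend the equivalence to general outcome spaces and vector-valued predictions.**

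***Index Terms*—Minimax regret, mixability, on-line learning, Shtarkov sum, universal prediction.**

## I. Introduction

Suppose that you forecast binary outcomes $y_1,\dots,y_\ell$ with the help of a class of *experts*. At trial $t$, Nature shows you the experts' predictions and you answer with a number $\hat y_t$ between $0$ and $1$. Nature then chooses $y_t$ and charges you $L(y_t,\hat y_t)$. Your *regret* is the amount by which your total loss exceeds that of the best expert, and the *minimax regret* is the smallest bound on it that you can guarantee. Suppose also that you know the minimax regret of your class for the logarithmic loss. What does this tell you about another loss, such as the square loss?

For $N$ unrestricted experts the answer is known. Vovk's algorithm [19] has regret at most $c_L\ln N$ for the losses that are now called mixable. Haussler, Kivinen, and Warmuth [8] expressed $c_L$ as the supremum of an explicit function $R$, and proved that it cannot be lowered as $N$ and $\ell$ grow. Watkins proved its optimality for each fixed $N$ (see [22]). So the class and the loss play separate roles: one supplies $\ln N$ and the other a constant. The authors of [8] asked how far their results extend to richer problems, such as linear combinations of experts and prediction vectors of bounded norm.

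For general classes the theory has since developed largely one loss at a time. For the logarithmic loss, Liu, Attias, and Roy [14] extended Shtarkov's exact formula [18] to adversarial side information, and entropy bounds are given in [2] and [11]. For the square loss and other curved losses, Rakhlin and Sridharan [15], [16] bounded the regret by offset Rademacher complexities and sequential entropies. Jia, Polyanskiy, and Rakhlin [10] strengthened the corresponding lower bounds. These results identify the rates, up to logarithmic factors, under growth assumptions on the entropy. Vovk [21] compared other losses with the logarithmic loss in the different setting of algorithmic randomness. To our knowledge, no constant-factor equivalence valid for all classes was known for adversarial side information, even between the square and logarithmic losses.

In this paper we prove such an equivalence. For example, every class with predictions in $[\delta,1-\delta]$ satisfies, for every sequence length,
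$$2\delta^2\,V_{\log}\le V_{\rm sq}\le 2(1-\delta)^2\,V_{\log},$$
where $V$ denotes the minimax regret. We assume nothing about the size, convexity, or entropy of the class. Consequently, any upper or lower bound proved for one smooth, strictly curved loss holds for all of them, up to a constant factor.

The upper and lower bounds come from the same procedure, which converts an algorithm for one loss into an algorithm for another. In its simplest form, it runs the given algorithm on every subsequence of the past trials and aggregates the resulting predictions. Aggregating many copies of an algorithm is an old idea [1], [4], and our weighting is an instance of Vovk's method of derandomization [20]. The analysis is related to the reduction of portfolio selection to probability assignment [7], [5, Ch. 10]. The new point is that the regret of the given algorithm may be exponentiated at an arbitrarily large rate. The convexity gained in this way absorbs the difference between the two losses, and so the reduction works in both directions. The procedure is not computationally efficient.

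Section II describes the framework. Section III-A states the results for binary outcomes, and Section III-B gives the algorithm and proves the basic equivalence. The best constants are found in Section III-C, a single algorithm for all proper losses in Section III-D, and the classification at the endpoints in Section III-E. Section IV treats general outcomes and vector-valued predictions.

## II. On-Line Prediction and Comparison Classes

A *loss function* is a map $L:Y\times Z\to\mathbb R$, where $Y$ is the set of outcomes and $Z$ the set of predictions. When $Y=\{0,1\}$ we write $L_y(z)=L(y,z)$. The logarithmic loss has $L_0(z)=-\ln(1-z)$ and $L_1(z)=-\ln z$ on $Z=(0,1)$. The square loss is $(y-z)^2$. The Hellinger loss has $L_0(z)=1-\sqrt{1-z}$ and $L_1(z)=1-\sqrt z$.

The loss is *$\eta$-mixable*, for $\eta>0$, if for all $z_1,\dots,z_n\in Z$ and every probability vector $(\pi_j)$ there is $\hat z\in Z$ with
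$$e^{-\eta L(y,\hat z)}\ge\sum_j\pi_je^{-\eta L(y,z_j)}\qquad\text{for all }y\in Y.$$
It is *mixable* if this holds for some $\eta$. It suffices that $Z$ be convex and each $e^{-\eta L(y,\cdot)}$ be concave. For an $\eta$-mixable loss, Vovk's algorithm has regret at most $(\ln N)/\eta$ against $N$ experts [19].

The experts are indexed by an arbitrary nonempty set $\mathcal E$. A *trial* is a pair $(\boldsymbol x,y)$ consisting of a *prediction vector* $\boldsymbol x\in Z^{\mathcal E}$ and an outcome. An algorithm $A$ computes $\hat y_t\in Z$ from the earlier trials and $\boldsymbol x_t$. Its regret on a finite trial sequence $T$ is
$$V_{L,A}(T)=\sup_{i\in\mathcal E}\sum_t\bigl(L(y_t,\hat y_t)-L(y_t,x_{t,i})\bigr).$$
For a family $\mathcal T$ of trial sequences, put
$$V_{L,A}(\mathcal T)=\sup_{T\in\mathcal T}V_{L,A}(T),\qquad V_L(\mathcal T)=\inf_AV_{L,A}(\mathcal T).$$
We call $\mathcal T$ *hereditary* if it is nonempty and closed under deleting trials. It then contains the empty sequence, so $0\le V_L(\mathcal T)\le\infty$.

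Throughout, $J=[z_-,z_+]$ is an interval with $0<z_-<z_+<1$.

*Example 2.1:* Let $X$ be any nonempty set of prediction vectors. The sequences of length at most $\ell$ with all $\boldsymbol x_t\in X$ form a hereditary family. We denote its minimax regret by $V_L(X,\ell)$. The game of [8] has $X=[0,1]^N$. On-line learning of a function class $F$ with adversarial instances $\xi$ is obtained by taking $\mathcal E=F$ and letting $X$ consist of the vectors $(f(\xi))_{f\in F}$.

For $X\subseteq J^{\mathcal E}$, the formula of [14] reads
$$V_{\log}(X,\ell)=\ln\sup\sum_{y\in\{0,1\}^\ell}\ \sup_{i\in\mathcal E}\prod_{t=1}^\ell x_{t,i}^{\,y_t}(1-x_{t,i})^{1-y_t}.\tag{2.1}$$
The outer supremum is over all choices of $\boldsymbol x_t\in X$ as a function of $y_1,\dots,y_{t-1}$. In [14] the length is exactly $\ell$. This makes no difference, since Nature can prolong a sequence with outcomes on which the algorithm loses at least as much as a chosen expert.

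The family remains hereditary under many further restrictions. We may require, for instance, that the instances arrive in increasing order, or that some expert have total square loss at most a given number. □

The next example shows that some assumption such as heredity is needed.

*Example 2.2:* Let $\ell$ be even, and take one expert for each $s\in\{0,1\}^\ell$. As long as the past outcomes agree with $s$, this expert gives $s_t$ probability $0.9$ for odd $t$ and $0.3$ for even $t$. Afterwards it predicts $1/2$. Since $0.1^2+0.7^2=1/2$, always predicting $1/2$ gives regret at most $1/2$ for the square loss. On the other hand, the Shtarkov sum is at least $2^\ell(0.27)^{\ell/2}$. Hence the minimax regret for the logarithmic loss is at least $(\ell/2)\ln1.08$. □

We write $\phi(X)$ and $\phi(\mathcal T)$ for the result of applying a map $\phi$ to every prediction of every expert. The symbol $\asymp$ denotes equality up to positive constant factors that do not depend on $\mathcal E$, $\mathcal T$, $X$, or $\ell$.

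## III. Binary Outcomes

### A. Main Results

Following [8], define
$$S=L_0'L_1''-L_1'L_0'',\qquad R=\frac{L_0'L_1'(L_1'-L_0')}{S}.\tag{3.1}$$
We call $L$ *regular* if $L_0$ and $L_1$ are three times continuously differentiable on $(0,1)$, with $L_0'>0>L_1'$ and $S>0$ there. The constant of [8] is $c_L=\sup R$, which we do not require to be finite. The logarithmic, square, and Hellinger losses are regular.

*Theorem 3.1:* Let $L$ be regular. There is a constant $C$, depending only on $L$ and $J$, such that
$$C^{-1}V_{\log}(\mathcal T)\le V_L(\mathcal T)\le C\,V_{\log}(\mathcal T)\tag{3.2}$$
for every hereditary family $\mathcal T$ whose experts predict in $J$.

In particular, (2.1) gives the minimax regret of every such function class, under every regular loss, to within a constant factor. We will see that the condition $S>0$ on $J$ is necessary.

*Example 3.2:* For the square loss and $J=[\delta,1-\delta]$, the proof gives
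$$2\delta^2V_{\log}(\mathcal T)\le V_{\rm sq}(\mathcal T)\le2(1-\delta)^2V_{\log}(\mathcal T).\tag{3.3}$$
As $\delta\to1/2$, both constants tend to $c_L=1/2$. □

If the sequence length may change by a constant factor, the function $R$ determines the best constants. Let
$$\underline c=\min_JR,\qquad\overline c=\max_JR.$$

*Theorem 3.3:* Let $L$ be regular and $\varepsilon>0$. There is an integer $k$, depending only on $L$, $J$, and $\varepsilon$, such that for all $X\subseteq J^{\mathcal E}$ and all $\ell$,
$$V_L(X,\ell)\le\overline c\,V_{\log}(X,k\ell)+\varepsilon,\qquad V_L(X,k\ell)\ge\underline c\,V_{\log}(X,\ell)-\varepsilon.\tag{3.4}$$
The statement fails with any smaller constant in place of $\overline c$, or any larger constant in place of $\underline c$.

Call $X\subseteq J^{\mathcal E}$ *shrinkable* if it is mapped into itself by $x\mapsto(1-\lambda)z+\lambda x$ for all $z\in J$ and $0<\lambda\le1$. This holds when the comparison class is any set of weighted averages of base experts whose predictions Nature chooses freely in $J$.

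*Corollary 3.4:* Let $L$ be regular and $X$ shrinkable. If $V_{\log}(X,2\ell)/V_{\log}(X,\ell)\to1$ as $\ell\to\infty$, then
$$\lim_{\ell\to\infty}\frac{V_L(X,\ell)}{V_{\log}(X,\ell)}=\overline c.$$

The growth condition holds if $V_{\log}(X,\ell)$ has a finite positive limit, or is asymptotic to a positive multiple of $\ln\ell$. Thus the constant found in [8] for the best single expert is also the exact constant for such classes of weighted averages, provided that $J$ contains a maximizer of $R$.

The algorithm does not even have to know the loss. A regular loss is *proper* if $(1-z)L_0'(z)+zL_1'(z)=0$ for all $z$, so that the prediction $z$ is Bayes-optimal for bias $z$.

*Theorem 3.5:* For every hereditary family $\mathcal T$ whose experts predict in $J$, there is a single algorithm $A$ such that
$$V_{L,A}(\mathcal T)\le C\,(V_L(\mathcal T)+1)$$
for every regular proper loss $L$. The constant $C$ depends only on $L$ and $J$.

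Finally, we let the experts predict in all of $[0,1]$. Let $L$ be regular, and also finite and continuous on $[0,1]$, with $L_0(0)=L_1(1)=0$. We say that $L$ has *orders* $(\beta_0,\beta_1)$, where $\beta_0,\beta_1>1$, if for some $\delta>0$ the following conditions hold.

1. On $[0,\delta]$, the function $L_1$ is a $C^2$ function of $L_0^{1/\beta_0}$ with nonvanishing derivative.
2. On $[1-\delta,1]$, the function $L_0$ is a $C^2$ function of $L_1^{1/\beta_1}$ with nonvanishing derivative.

The basic example is the *power loss*, given by $P_0(z)=z^{\beta_0}$ and $P_1(z)=(1-z)^{\beta_1}$.

*Theorem 3.6:* Suppose that $L$ and $\tilde L$ both have orders. If their orders agree, there is an increasing homeomorphism $\phi$ of $[0,1]$ such that
$$V_L(\mathcal T)\asymp V_{\tilde L}(\phi(\mathcal T))$$
for all hereditary families. If their orders differ, there is no such $\phi$, even when only classes of two constant experts are considered.

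*Example 3.7:* The square and Hellinger losses both have orders $(2,2)$. Explicitly, let $\phi(z)=(2/\pi)\arcsin\sqrt z$. The Hellinger loss equals $g((y-\phi(z))^2)$, where $g(s)=1-\cos(\pi\sqrt s/2)$ is analytic and has positive derivative on $[0,1]$. Both losses are mixable, so Lemma 3.11 below gives $V_{\rm H}(\mathcal T)\asymp V_{\rm sq}(\phi(\mathcal T))$. □

### B. The Algorithm and the Basic Bounds

We describe the conversion for general outcomes, since it is needed again in Section IV. Let $L:Y\times Z\to\mathbb R$ be $\eta$-mixable, and let $\tilde L:\tilde Y\times\tilde Z\to\mathbb R$ be arbitrary. We are given an algorithm $\tilde A$ for $\tilde L$, whose experts predict in a set $\tilde K\subseteq\tilde Z$. We wish to compete under $L$ with the images of these predictions under a map $G:\tilde K\to Z$.

Add to $\tilde Y$ a symbol $*$, meaning that a trial is skipped, and put $\tilde L(*,\cdot)=0$. Fix $\tilde\eta>0$. Suppose that to each $p\in\tilde Z$ we can assign a prediction $B(p)\in Z$, and to each pair $(p,y)$ a finitely supported distribution $\alpha_{p,y}$ on $\tilde Y\cup\{*\}$, such that
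$$e^{\eta(L(y,B(p))-L(y,G(z)))}\le\sum_\sigma\alpha_{p,y}(\sigma)\,e^{\tilde\eta(\tilde L(\sigma,p)-\tilde L(\sigma,z))}\qquad\text{for all }z\in\tilde K.\tag{3.5}$$

A *record* after $t$ trials is a string $\omega\in(\tilde Y\cup\{*\})^t$. It determines the trial sequence $T^\omega$ that consists of the pairs $(\boldsymbol x_s,\omega_s)$ with $\omega_s\ne*$.

*Algorithm 3.8 (The Conversion Algorithm):*

**Initialization:** Give the empty record weight $1$. Let $W_t$ denote the total weight of the records of length $t$.

**Prediction:** At trial $t$, consider each record $\omega$ of length $t-1$ with positive weight $w(\omega)$. Let $p_\omega$ be the prediction that $\tilde A$ makes on $\boldsymbol x_t$ after seeing $T^\omega$. Predict with any $\hat y_t$ such that
$$e^{-\eta L(y,\hat y_t)}\ge\frac1{W_{t-1}}\sum_\omega w(\omega)e^{-\eta L(y,B(p_\omega))}\qquad\text{for all }y.$$

**Update:** Give each extension $\omega\sigma$ the weight
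$$w(\omega\sigma)=w(\omega)\,e^{-\eta L(y_t,B(p_\omega))}\,\alpha_{p_\omega,y_t}(\sigma).$$

Only finitely many records have positive weight, so a suitable $\hat y_t$ exists by mixability.

*Theorem 3.9:* Assume (3.5). After any $n$ trials and for every expert $i$,
$$\eta\sum_{t=1}^n\bigl(L(y_t,\hat y_t)-L(y_t,G(x_{t,i}))\bigr)\le\tilde\eta\,\max_\omega V_{\tilde L,\tilde A}(T^\omega),$$
where the maximum is over the records of length $n$ with positive weight.

*Proof:* Each $\alpha_{p,y}$ has total mass $1$. Hence the prediction rule gives
$$W_t\le W_{t-1}e^{-\eta L(y_t,\hat y_t)}.$$
Let $\rho(\omega)$ be the $\tilde L$-loss of $\tilde A$ on $T^\omega$ minus that of expert $i$. Put
$$U_t=\sum_{|\omega|=t}w(\omega)e^{\tilde\eta\rho(\omega)}.$$
We have $\rho(\omega\sigma)=\rho(\omega)+\tilde L(\sigma,p_\omega)-\tilde L(\sigma,x_{t,i})$. Summing over $\sigma$ and applying (3.5) with $z=x_{t,i}$ yields
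$$U_t\ge U_{t-1}e^{-\eta L(y_t,G(x_{t,i}))}.$$
Since $U_0=W_0=1$, the left-hand side of the claim is at most $\ln(U_n/W_n)$. The ratio $U_n/W_n$ is a weighted average of the numbers $e^{\tilde\eta\rho(\omega)}$, and $\rho(\omega)\le V_{\tilde L,\tilde A}(T^\omega)$. □

In the next two lemmas, $L$ and $\tilde L$ have the same outcomes and the same predictions, $L$ is $\eta$-mixable, and $\mathcal T$ is hereditary.

*Lemma 3.10:* Suppose that
$$e^{-\eta L(y,z)}=h_y\bigl(e^{-\tilde\eta\tilde L(y,z)}\bigr),$$
where each $h_y$ is concave and differentiable on an interval and satisfies $0\le sh_y'(s)\le h_y(s)$. Then $\eta V_L(\mathcal T)\le\tilde\eta V_{\tilde L}(\mathcal T)$.

*Proof:* Let $B$ and $G$ be the identity. Given $p$ and $y$, put
$$s_0=e^{-\tilde\eta\tilde L(y,p)},\qquad\theta=s_0h_y'(s_0)/h_y(s_0)\in[0,1].$$
The graph of $h_y$ lies below its tangent at $s_0$, so
$$h_y(s)/h_y(s_0)\le1-\theta+\theta s/s_0.$$
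This is (3.5) with $\alpha_{p,y}(y)=\theta$ and $\alpha_{p,y}(*)=1-\theta$. Every $T^\omega$ of positive weight is then a subsequence of the actual trial sequence, and hence belongs to $\mathcal T$. Apply Theorem 3.9 and take the infimum over $\tilde A$. □

*Lemma 3.11:* Suppose that $L(y,z)=g_y(\tilde L(y,z))$, where each $g_y$ is twice differentiable on an interval. If $0\le g_y'\le M$ and $g_y''\ge-Mg_y'$ for some $M>0$ and all $y$, then
$$V_L(\mathcal T)\le M(1+1/\eta)\,V_{\tilde L}(\mathcal T).$$

*Proof:* Take $\tilde\eta=M(1+\eta)$ and $h_y(s)=\exp(-\eta g_y(-(\ln s)/\tilde\eta))$. Differentiation gives
$$\frac{sh_y'}{h_y}=\frac{\eta g_y'}{\tilde\eta}\in[0,1],\qquad\frac{s^2h_y''}{h_y}=-\frac{\eta}{\tilde\eta^2}\Bigl(g_y''+g_y'\,(\tilde\eta-\eta g_y')\Bigr).$$
The last expression is nonpositive because $\tilde\eta-\eta g_y'\ge M$. Thus Lemma 3.10 applies. □

We now return to binary outcomes.

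*Lemma 3.12:* Let $L_0$ be nondecreasing and $L_1$ nonincreasing. If $\mathcal T$ is hereditary and its experts predict in $J$, then restricting the algorithm to predictions in $J$ does not change $V_L(\mathcal T)$.

*Proof:* Given an algorithm $A$, maintain a list of retained trials. At each trial, obtain the prediction $p$ that $A$ makes after seeing this list, and predict with the point of $J$ nearest to $p$. Discard the trial if $p<z_-$ and $y=0$, or if $p>z_+$ and $y=1$. Otherwise retain it.

On a discarded trial we lose no more than any expert. On a retained trial we lose no more than $A$. Our regret is therefore at most that of $A$ on the retained subsequence, which belongs to $\mathcal T$. □

The next lemma restates the calculation in [8, Lemma 3.10].

*Lemma 3.13:* Let $L$ be regular, and finite and continuous on a compact interval $I\subseteq[0,1]$. Put $u=e^{-\eta L_1}$ and $v=e^{-\eta L_0}$ on $I$.

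1. If $\eta R\le1$ in the interior of $I$, then $u$ and $v$ are concave decreasing functions of each other, and $L$ is $\eta$-mixable on $I$.
2. If $\eta R\ge1$ there, then they are convex decreasing functions of each other.

*Proof:* We have $du/dv=(L_1'/L_0')(u/v)<0$, and
$$\frac d{dz}\ln\left|\frac{du}{dv}\right|=\frac S{L_0'L_1'}+\eta(L_0'-L_1')=(L_0'-L_1')\left(\eta-\frac1R\right).\tag{3.6}$$
Since $v$ decreases with $z$, this gives the stated concavity or convexity of $u$ as a function of $v$. Both properties pass to the inverse of a decreasing function. In the concave case, choose $\hat z$ with $v(\hat z)=\sum_j\pi_jv(z_j)$. Then $u(\hat z)\ge\sum_j\pi_ju(z_j)$, which proves mixability. □

*Proof of Theorem 3.1:* By Lemma 3.12 we may take $Z=J$ for both losses. Both are then mixable by Lemma 3.13. For each $y$, the functions $L(y,\cdot)$ and $L_{\log}(y,\cdot)$ are $C^2$ on $J$, with nonzero derivatives of the same sign. Each is therefore a $C^2$ function of the other, with positive derivative, on a compact interval. Apply Lemma 3.11 in both directions. □

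To obtain (3.3), apply Lemma 3.10 directly. By symmetry it suffices to consider $y=1$. The function $h(z)=e^{-\lambda(1-z)^2}$ is concave where $2\lambda(1-z)^2\le1$ and convex elsewhere, and $zh'/h=2\lambda z(1-z)$.

For $\lambda=1/(2(1-\delta)^2)$, the function $h$ is concave on $J$ and $zh'/h\le1$. The square loss is $\lambda$-mixable because $\lambda\le2$. This gives the upper bound. For $\lambda=1/(2\delta^2)$, the function $h$ is convex on $J$ and $zh'/h\ge1$. Its inverse then satisfies the conditions of Lemma 3.10, which gives the lower bound.

The lower bound in (3.2) did not use $S>0$, but the upper bound requires it. If $S(z)\le0$ for some $z\in J$, then the middle expression in (3.6) is positive at $z$ for every $\eta>0$. Hence $L$ is not mixable on $J$. Watkins's theorem [22] says that, for a continuous loss on a compact prediction set, regret $(\ln N)/\eta$ can be guaranteed for all lengths against $N\ge2$ unrestricted experts only if the loss is $\eta$-mixable. With Lemma 3.12, it follows that $V_L(J^2,\ell)$ is unbounded, whereas $V_{\log}(J^2,\ell)\le\ln2$.

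### C. The Best Constants

We first obtain the constants $\underline c$ and $\overline c$ at the price of transforming the experts' predictions. We then exchange the transformation for a change of length. The map $\psi$ below is a link that makes a mixable loss exp-concave, as studied in [12].

*Lemma 3.14:* Let $L$ be regular. There are $C^3$ maps $\psi,\chi:J\to(0,1)$ with positive derivatives such that
$$\underline c\,V_{\log}(\chi(\mathcal T))\le V_L(\mathcal T)\le\overline c\,V_{\log}(\psi(\mathcal T))$$
for every hereditary $\mathcal T$ whose experts predict in $J$.

*Proof:* By Lemma 3.12, it suffices to compare $L$ on $Z=J$ with the losses $L_{\log}(y,\psi(z))$ and $L_{\log}(y,\chi(z))$. Adding constants to $L_0$ and $L_1$ does not affect regret, so assume $L_0(z_-)=L_1(z_+)=0$.

For the upper bound, define $u$ and $v$ as in Lemma 3.13 with $\eta=1/\overline c$. Both take values in $(0,1]$ and attain the value $1$. Put
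$$\psi=(1+u-v)/2.$$
Since $v$ is a concave decreasing function of $u$, the quantity $\psi$ is a convex increasing function of $u$. Thus $u=h_1(\psi)$ with $h_1$ concave and increasing.

The condition $sh_1'(s)\le h_1(s)$ is equivalent to $v-u\,dv/du\ge1$. The left-hand side is the value at $0$ of a tangent to the graph of $v$ as a function of $u$. This tangent is decreasing and lies above the graph, which reaches height $1$. So the condition holds. By symmetry, $v=h_0(1-\psi)$ for a function $h_0$ with the same properties. Apply Lemma 3.10 with $\tilde\eta=1$.

For the lower bound, define $u$ and $v$ with $1/\underline c$ in place of $\eta$. They are now convex functions of each other. Put
$$\chi=1/2+\lambda(u-v).$$
Then $\chi=h_1(u)$ and $1-\chi=h_0(v)$, with $h_0$ and $h_1$ concave and increasing. For small $\lambda>0$ we have $sh_y'(s)\le1/4\le h_y(s)$ throughout. The loss $L_{\log}(y,\chi(z))$ is $1$-mixable on $J$. Apply Lemma 3.10 to this loss, with $L$ in the role of $\tilde L$ and $\tilde\eta=1/\underline c$. □

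A *Bernoulli factory* for $\phi$ [13] is a procedure that tosses a coin of unknown bias $p$ and a fair coin, each a random number $\nu$ of times, and outputs a bit of bias $\phi(p)$. We use the following theorem of Holtz, Nazarov, and Peres [9]. If $a>0$ is not an integer and $\phi:[0,1]\to(0,1)$ belongs to the Hölder class $C^a$, then $\phi$ has a factory with
$$\Pr[\nu>n]\le C\max\Bigl\{\sqrt{p(1-p)/n},\,1/n\Bigr\}^a$$
for all $p$ and $n\ge1$. Taking $a=5/2$ shows that every such $\phi$ of class $C^3$ has a factory with $\sup_p{\rm E}[\nu]<\infty$.

*Lemma 3.15:* Let $\phi:J\to(0,1)$ be $C^3$, and let $\varepsilon>0$. There is an integer $k$ such that
$$V_{\log}(\phi(X),\ell)\le V_{\log}(X,k\ell)+\varepsilon$$
for all $X\subseteq J^{\mathcal E}$ and all $\ell$.

*Proof:* Extend $\phi$ to a $C^3$ map from $[0,1]$ into some interval $[\delta,1-\delta]$ with $\delta>0$. Fix a factory for it with ${\rm E}[\nu]\le\nu_0$ for all $p$. Let $k>\nu_0/\delta$, and let $A$ have logarithmic regret at most $V$ for $X$ and length $k\ell$. When we receive a vector in $\phi(X)$, we choose any preimage $\boldsymbol x_t\in X$.

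Define random bits $y_1,y_2,\dots$ as follows. The bit $y_t$ is the output of a fresh run of the factory. Whenever the factory requests a toss of the unknown coin, we present $\boldsymbol x_t$ to $A$ and draw a bit with the probability that $A$ predicts. We report this bit both to the factory and to $A$. The same copy of $A$ is used in all rounds. If more than $k\ell$ tosses are requested in total, we stop the simulation and generate the current and all later outputs with a fair coin.

Let $Q$ be the resulting law. The probability $Q(y_1,\dots,y_t)$ depends only on $\boldsymbol x_1,\dots,\boldsymbol x_t$. Hence its conditional probabilities define an on-line algorithm whose total loss is $-\ln Q(y_1,\dots,y_n)$.

Fix an expert $i$ and outcomes $y=(y_1,\dots,y_n)$ with $n\le\ell$. Let $P$ be the law obtained when the requests in round $t$ are answered by independent coins of bias $x_{t,i}$, with no limit on their number. Then $-\ln P(y)$ is the loss of the predictions $\phi(x_{t,i})$.

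Consider any complete transcript of the tosses in $n$ rounds that contains at most $k\ell$ requests. By the regret bound for $A$, its probability under $Q$ is at least $e^{-V}$ times its probability under $P$. Summing over the transcripts with output $y$ gives
$$Q(y)\ge e^{-V}P(y)\,P(\nu_1+\dots+\nu_n\le k\ell\mid y).$$
Under $P$ the rounds are independent, and each output has probability at least $\delta$. So ${\rm E}_P[\nu_t\mid y]\le\nu_0/\delta$. By Markov's inequality, the last factor is at least $1-\nu_0/(\delta k)$. This is at least $e^{-\varepsilon}$ for large $k$. □

*Proof of Theorem 3.3:* For the upper bound, combine Lemma 3.14 with Lemma 3.15 for $\phi=\psi$. For the lower bound, apply Lemma 3.15 to the set $\chi(X)$ and the map $\chi^{-1}$, and then use Lemma 3.14. Since regret is nondecreasing in the length, one $k$ serves for both bounds.

For optimality, let $X$ describe two distinct constant experts in a short interval $J'\subseteq J$. By (2.1) and the law of large numbers, $V_{\log}(X,\ell)$ increases to $\ln2$. Applying (3.4) on $J'$, with $\varepsilon$ arbitrarily small, gives
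$$\min_{J'}R\le\frac{\sup_\ell V_L(X,\ell)}{\ln2}\le\max_{J'}R.$$
Now shrink $J'$ to a maximizer or a minimizer of $R$. □

*Proof of Corollary 3.4:* Fix $0<c<\overline c$. Choose a shrinking map $\phi$ such that $R\ge c$ on $\phi(J)$. Since $\phi(X)\subseteq X$, the lower bound in (3.4) on $\phi(J)$ and Lemma 3.15 for $\phi^{-1}$ show that, for every $\varepsilon>0$, there is $k$ with
$$V_L(X,k\ell)\ge c\,V_{\log}(X,\ell)-\varepsilon\qquad\text{for all }\ell.$$
The function $V_{\log}(X,\cdot)$ is nondecreasing and eventually positive. By the growth condition, its values at $k\ell$ and $\lfloor\ell/k\rfloor$ are asymptotic to its value at $\ell$. Combine the last display with the upper bound in (3.4). Let $\ell\to\infty$, then $\varepsilon\to0$ and $c\to\overline c$. □

### D. One Algorithm for All Proper Losses

We merge countably many algorithms by the method of Chernov and Vovk [6], and then use the fact that regret against a fixed expert is linear in the loss.

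*Proof of Theorem 3.5:* We work on $Z=J$. By Theorem 3.1 we may assume $V_{\log}(\mathcal T)<\infty$. Up to additive constants, a regular proper loss has the form $L^f$, where
$$(L^f_0)'=zf(z),\qquad(L_1^f)'=-(1-z)f(z),$$
and $f$ is positive and $C^2$. Here $S=f^2$ and $R=z(1-z)f$. Thus $L^f$ is $\eta_f$-mixable with $\eta_f=1/\max_Jf$. The tangent inequality for the concave curve of Lemma 3.13 reads
$$p\,e^{\eta_f(L^f_1(p)-L^f_1(z))}+(1-p)\,e^{\eta_f(L^f_0(p)-L^f_0(z))}\le1\qquad(p,z\in J).\tag{3.7}$$

Let $\mathcal D$ be the countable set of trigonometric polynomials of period $1$ that have rational coefficients and are positive on $J$. Call $2\pm\cos2\pi nz$ and $2\pm\sin2\pi nz$ the *basic functions of degree* $n$. Choose positive weights $\pi_f$ on $\mathcal D$ with sum $1$, such that $1/\pi_f=O((n+1)^2)$ for the basic functions of degree $n$.

By Lemma 3.11, each $f\in\mathcal D$ has an algorithm $A_f$ whose $L^f$-regret is at most $C_fV_{\log}(\mathcal T)+1$. In that lemma, $g_y'=z(1-z)f(z)$ at the point $L_{\log}(y,z)$. Hence $C_f=O(n+1)$ for the basic functions of degree $n$.

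Our algorithm $A$ runs all the $A_f$. Let $D_f$ be its cumulative $L^f$-loss minus that of $A_f$, and let
$$\Phi=\sum_{f\in\mathcal D}\pi_fe^{\eta_fD_f}.$$
Initially $\Phi=1$. Let $\Phi_y(p)$ be the next value of $\Phi$ if $A$ predicts $p$ and the outcome is $y$. Each exponent changes by at most $1$, so $\Phi_y$ is continuous by uniform convergence. Monotonicity of the losses gives $\Phi_0(z_-)\le\Phi_1(z_-)$ and $\Phi_0(z_+)\ge\Phi_1(z_+)$.

The algorithm predicts with a point $p$ at which $\Phi_0(p)=\Phi_1(p)$. By (3.7), this common value is at most $\Phi$. Hence $\Phi\le1$ at all times, and
$$V_{L^f,A}(\mathcal T)\le C_fV_{\log}(\mathcal T)+1+\eta_f^{-1}\ln(1/\pi_f)\qquad(f\in\mathcal D).\tag{3.8}$$

Now let $f$ be any positive $C^2$ function on $J$, and extend it to a $C^2$ function of period $1$. Put $\mu=\frac12\min_Jf$. The Fourier series of $f$ converges absolutely. We can therefore choose a rational trigonometric polynomial $q$ such that
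$$f-\mu-q=\sum_{n\ge0}(a_n\cos2\pi nz+b_n\sin2\pi nz),\qquad\sum_n(|a_n|+|b_n|)\le\mu/2.$$
Parseval's identity for the second derivative and the Cauchy–Schwarz inequality give $\sum_n(n+1)(|a_n|+|b_n|)<\infty$. Also $q\ge\mu/2$ on $J$, so $q\in\mathcal D$.

Thus $f$ is the sum of $q$, a nonnegative multiple of the constant function $1$, and basic functions with coefficients $|a_n|$ and $|b_n|$. Sum the bounds (3.8) with these coefficients. The series converges and gives $V_{L^f,A}(\mathcal T)\le C(V_{\log}(\mathcal T)+1)$, with $C$ depending only on $f$ and $J$. Theorem 3.1 completes the proof. □

### E. Predictions Near the Endpoints

*Proof of Theorem 3.6:* Let $L$ have orders $(\beta_0,\beta_1)$, and let $P$ be the power loss with these orders. Choose an increasing homeomorphism $\psi$ of $[0,1]$ that is $C^2$ with positive derivative on $(0,1)$, equals $L_0^{1/\beta_0}$ near $0$, and equals $1-L_1^{1/\beta_1}$ near $1$.

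Define $g_y$ on $[0,1]$ by $L_y=g_y(P_y(\psi))$. Near $0$, the function $g_y$ is the identity. In the interior it is $C^2$ with positive derivative. The same holds up to the endpoint $1$, by the definition of the orders.

We next check mixability. By (3.1),
$$R=\frac{d(L_0-L_1)}{d\ln(-L_0'/L_1')},$$
so $R$ does not depend on the parameterization. In the parameter $\psi$, near $0$, the derivative of $L_0-L_1$ is bounded. The derivative of $\ln(-L_0'/L_1')$ is $(\beta_0-1)/\psi+O(1)$. Therefore
$$R=O(\psi)\qquad\text{as }\psi\to0,\tag{3.9}$$
and the symmetric statement holds at $1$. So $R$ is bounded, and $L$ is mixable on $[0,1]$ by Lemma 3.13. The same applies to $P$. Lemma 3.11 in both directions gives $V_L(\mathcal T)\asymp V_P(\psi(\mathcal T))$. This proves the first assertion.

For the second assertion, we may now assume that both losses are power losses. Let $X_z$ describe two experts that always predict $0$ and $z$, where $0<z\le1/2$. We claim that
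$$V_P(X_z,1)=\Theta(z^{\beta_0}),\qquad\sup_\ell V_P(X_z,\ell)=\Theta(z).\tag{3.10}$$

For the upper bounds, predicting $z$ gives regret at most $z^{\beta_0}$ in one trial. By (3.9), the loss is $\eta$-mixable on $[0,z]$ with $1/\eta=O(z)$, so Vovk's algorithm has regret $O(z)$ for all lengths.

For the lower bounds, note that a prediction $p\ge z/2$ followed by outcome $0$ loses at least $(z/2)^{\beta_0}$ more than the first expert. A prediction $p<z/2$ followed by outcome $1$ loses at least $\kappa z$ more than the second expert, where $\kappa>0$ depends only on $\beta_1$. This proves the first part of (3.10).

Now let $\ell\ge z^{1-\beta_0}$, and consider an algorithm with worst case regret $V$. Nature plays $0$ until the algorithm predicts below $z/2$, and then plays $1$ and stops. If that never happens in $\ell$ trials, then $V\ge\ell(z/2)^{\beta_0}\ge2^{-\beta_0}z$. Otherwise, let $n$ be the number of zeros. The first expert shows that $n(z/2)^{\beta_0}\le V$, and the second shows that
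$$V\ge\kappa z-nz^{\beta_0}\ge\kappa z-2^{\beta_0}V.$$
This proves (3.10). It follows that
$$\beta_0=\lim_{z\to0}\frac{\ln V_P(X_z,1)}{\ln\sup_\ell V_P(X_z,\ell)}.$$
This limit is unchanged by constant factors in the regrets, and by replacing $z$ with $\phi(z)$. Hence equivalent losses have the same $\beta_0$. By symmetry they have the same $\beta_1$. □

## IV. General Outcomes

### A. The Comparison Theorem

We now compare losses whose outcome spaces may be unrelated. Let $Z\subseteq\mathbb R^d$, and let the experts predict in a compact set $K$. In each of the following definitions, $U$ is some open set with $K\subset U\subseteq Z$.

We call $L$ *tame on* $K$ if it is mixable and there is a constant $M$ with the following property. For all $y\in Y$ and $p\in U$ there is a vector $g$ with $\|g\|\le M$ and
$$L(y,z)\ge L(y,p)+g\cdot(z-p)-M\|z-p\|^2\qquad(z\in K).\tag{4.1}$$
This inequality holds for convex, uniformly Lipschitz losses. It also holds for losses whose first two derivatives are uniformly bounded on a convex $U$.

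We call $L$ *separating on* $K$ if there are a finite set $Y_0\subseteq Y$ and a constant $\kappa>0$ such that $L(\sigma,\cdot)$ is $C^2$ on $U$ for each $\sigma\in Y_0$, and
$$\max_{\sigma\in Y_0}\bigl(L(\sigma,p)-L(\sigma,z)\bigr)\ge\kappa\min\{1,\|p-z\|\}\qquad(p\in Z,\ z\in U).\tag{4.2}$$
In words, every departure from an expert's prediction is punished by some outcome.

*Theorem 4.1:* Let $L$ be tame on $K$, and let $\tilde L$ be separating on $\tilde K$. The dimensions may differ. Let $G$ be $C^2$ on a neighborhood of $\tilde K$, with $G(\tilde K)\subseteq K$. Then there is a constant $C$ such that
$$V_L(G(X),\ell)\le C\,V_{\tilde L}(X,\ell)$$
for all $\mathcal E$, all $X\subseteq\tilde K^{\mathcal E}$, and all $\ell$.

The proof is given in Section IV-B. For vector-valued predictions, let $X^{(j)}$ be obtained from $X$ by keeping only the $j$th coordinate of each prediction.

*Corollary 4.2:* If $L$ is tame and separating on $K\subset(0,1)^d$, then
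$$V_L(X,\ell)\asymp\max_{1\le j\le d}V_{\log}(X^{(j)},\ell)$$
for all $X\subseteq K^{\mathcal E}$ and all $\ell$.

*Proof:* The binary logarithmic loss is tame on compact subsets of $(0,1)$. The lower bound follows from Theorem 4.1, with $L$ as the separating loss and $G$ a coordinate projection.

For the upper bound, let $G$ be the identity and put $\tilde L(\sigma,z)=\sum_jL_{\log}(\sigma_j,z_j)$ for $\sigma\in\{0,1\}^d$. Choosing $\sigma_j=1$ exactly when $z_j>p_j$ gives $\tilde L(\sigma,p)-\tilde L(\sigma,z)\ge\|p-z\|_1$. So $\tilde L$ is separating. Running one algorithm for each coordinate shows that $V_{\tilde L}(X,\ell)\le\sum_jV_{\log}(X^{(j)},\ell)$. □

Thus the binary formula (2.1) determines the regret in all of these games, up to a constant factor.

*Example 4.3:* Let $Y=Z=[0,1]$ and $L(y,z)=|y-z|^\beta$ with $\beta>1$. This loss is convex and Lipschitz, and $e^{-\eta L(y,\cdot)}$ is concave for $\eta=1-1/\beta$. So it is tame on $J$. It is separating with $Y_0=\{0,1\}$. Hence all these losses have regret of the same order for every class with predictions in $J$, and real outcomes are harder than binary ones by at most a constant factor. □

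*Example 4.4:* Let there be $m$ outcomes, and let the predictions be probability vectors, identified with their first $m-1$ coordinates. Suppose that $L$ is mixable, is $C^2$ in the interior of the simplex, and is *strongly proper*:
$$\sum_yz_y\bigl(L(y,p)-L(y,z)\bigr)\ge\lambda\|p-z\|_1^2$$
for some $\lambda>0$ and all $p,z\in Z$. The multiclass logarithmic and Brier losses are examples.

Such a loss is tame on every compact subset of the interior. To see that it is separating there, suppose that all $z_y\ge\delta$, and put $r_y=L(y,p)-L(y,z)$. From $\sum_yz_yr_y\ge0$ we get $\|r\|_\infty\le(\max_yr_y)/\delta$. Since $\sum_yp_yr_y\le0$,
$$\lambda\|p-z\|_1^2\le\sum_y(z_y-p_y)r_y\le\|p-z\|_1\,(\max_yr_y)/\delta.$$
This gives (4.2), so Corollary 4.2 applies. □

*Example 4.5:* For $X\subseteq J^{\mathcal E}$ and $\tau>0$, the offset Rademacher complexity is
$$\mathcal R_\tau(X,\ell)=\sup{\rm E}\sup_i\sum_{t=1}^\ell\Bigl(\tau\epsilon_t(x_{t,i}-\mu_t)-(x_{t,i}-\mu_t)^2\Bigr).$$
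Here the $\epsilon_t$ are independent random signs. The outer supremum is over $\boldsymbol x_t\in X$ and $\mu_t$ in a fixed bounded interval, both depending on the earlier signs. Rakhlin and Sridharan [15], [16] bound the square-loss regret from above by $\mathcal R_\tau$ for a certain constant $\tau$. The lower bounds of this form in [10] and [15] have a smaller $\tau$ for the same outcome range.

The outcomes $y_t=\mu_t+\tau\epsilon_t/2$ force every algorithm to have expected loss at least $\tau^2/4$ per trial. It follows that $\mathcal R_\tau$ is at most the square-loss regret with outcomes in a larger bounded interval. Enlarging the interval changes the regret by at most a constant factor, by Corollary 4.2. Thus the upper bound of Rakhlin and Sridharan is tight, up to a constant factor, for every class with predictions in $J$. □

*Example 4.6:* Let $F_1,\dots,F_d$ be classes of functions with values in $J$, and let $G:(0,1)^d\to(0,1)$ be $C^2$. Consider the class of all functions $G(f_1,\dots,f_d)$ with $f_j\in F_j$. Apply Theorem 4.1 with the logarithmic loss as the tame loss and the sum of $d$ logarithmic losses as $\tilde L$. By Theorem 3.1, under any regular loss the regret of this class is at most a constant times the sum of the regrets of the $F_j$. The composition bounds for sequential Rademacher complexity allow Lipschitz maps, but they carry logarithmic factors [17] or restrict the growth of the class [3]. □

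### B. Proof of the Comparison Theorem

We verify (3.5). This time the copies of $\tilde A$ are given artificial outcomes from $Y_0$, where $Y_0$ and $\kappa$ belong to $\tilde L$. Let $m=|Y_0|$, and let $L$ be $\eta$-mixable.

Choose $0<\rho\le1$ so that the closed $\rho$-neighborhood $K_\rho$ of $\tilde K$ lies in the open set on which $\tilde L$ is separating, lies in the open domain of $G$, and is mapped by $G$ into the open set on which $L$ is tame. The constants $M_1,M_2,M_3,\kappa_1$ below are positive and independent of $p$, $z$, and $y$.

First let $p\in K_\rho$, and set $B(p)=G(p)$. By (4.1) and Taylor's formula for $G$, for each $y$ there is a vector $h$ with $\|h\|\le M_1$ such that
$$\eta\bigl(L(y,G(p))-L(y,G(z))\bigr)\le h\cdot(z-p)+M_1\|z-p\|^2\qquad(z\in\tilde K).$$
Convexity of $K_\rho$ is not needed. The Taylor estimate holds along the connecting segment for nearby points, and by boundedness for distant points. Since the right-hand side is bounded, exponentiation gives
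$$e^{\eta(L(y,G(p))-L(y,G(z)))}\le1+h\cdot(z-p)+M_2\|z-p\|^2.\tag{4.3}$$

For $\sigma\in Y_0$, put $r_\sigma(z)=\tilde L(\sigma,p)-\tilde L(\sigma,z)$ and $\gamma_\sigma=-\nabla\tilde L(\sigma,p)$. Smoothness, compactness, and (4.2) give, for $z\in\tilde K$,
$$\|\gamma_\sigma\|\le M_3,\qquad r_\sigma(z)\ge\gamma_\sigma\cdot(z-p)-M_3\|z-p\|^2,\qquad\max_\sigma r_\sigma(z)\ge\kappa_1\|z-p\|.$$
Letting $z$ tend to $p$ along a ray in (4.2) shows that $\max_\sigma\gamma_\sigma\cdot e\ge\kappa$ for every unit vector $e$. Hence the convex hull of the $\gamma_\sigma$ contains the ball of radius $\kappa$ about the origin. In particular, $\kappa\le M_3$.

Let $\bar\gamma$ be the average of the $\gamma_\sigma$, and let $\theta=\kappa/(4M_3)\le1/4$. If $\tilde\eta\ge2M_1/\kappa$, then the vector
$$\frac{h/\tilde\eta-\theta\bar\gamma}{1-\theta}$$
has norm at most $\kappa$, so it is a convex combination of the $\gamma_\sigma$. Mix this combination with the uniform distribution in the proportions $1-\theta$ and $\theta$. We obtain a distribution $\alpha=\alpha_{p,y}$ on $Y_0$ with
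$$\alpha(\sigma)\ge\theta/m,\qquad\tilde\eta\sum_\sigma\alpha(\sigma)\gamma_\sigma=h.$$
The inequality $e^s\ge1+s+\frac12\max\{s,0\}^2$ now gives
$$\sum_\sigma\alpha(\sigma)e^{\tilde\eta r_\sigma(z)}\ge1+h\cdot(z-p)+\left(\frac{\theta\kappa_1^2}{2m}\,\tilde\eta^2-M_3\tilde\eta\right)\|z-p\|^2.$$
For sufficiently large $\tilde\eta$, the expression in parentheses is at least $M_2$. Together with (4.3), this proves (3.5) for $p\in K_\rho$.

Now let $p\notin K_\rho$. Fix $z_0\in\tilde K$, set $B(p)=G(z_0)$, and let $\alpha_{p,y}$ be uniform on $Y_0$. By (4.3) at $z_0$, the left-hand side of (3.5) is bounded by a constant. By (4.2), its right-hand side is at least $e^{\tilde\eta\kappa\rho}/m$. So (3.5) again holds for sufficiently large $\tilde\eta$.

Finally, for each vector received from $G(X)$, choose a preimage in $X$ and run Algorithm 3.8. Every sequence $T^\omega$ has length at most $\ell$ and has its prediction vectors in $X$. Theorem 3.9 gives Theorem 4.1 with $C=\tilde\eta/\eta$. □

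## V. Further Work

The Conversion Algorithm maintains exponentially many copies of the given algorithm. It would be useful to know for which comparison classes, and for which pairs of losses, a conversion can be carried out in polynomial time.

Theorem 3.6 allows a change of the parameter. We have not determined whether this change can be omitted when the two losses are smooth on the closed interval and have the same orders. We also have no classification near the boundary for vector-valued predictions, and we have not tried to optimize the dependence of the constants on the dimension.

Our upper bounds require mixability. If $S$ has an isolated zero, the loss is not equivalent to the logarithmic loss. It remains open whether the location and order of the zero then determine the minimax regret of every class up to a constant factor.
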